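\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal constants in the Neumann boundary stabilization\\
of the wave equation by rotated multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the best decay estimates which hold, in all the geometries allowed
by Cornilleau, Loh\'eac and Osses, for the wave equation with the monotone
Neumann feedback $-(m\cdot\nu)g(u')$, where $m=(dI+A)(x-x_0)$ is a rotated
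multiplier. Let $R=\max|m|$ and $k\le g(s)/s\le K$. In dimension $n\ge3$, with
Komornik's zero-order term added to the feedback, we prove that
$E(t)\le E(0)\exp(-2\gamma(t-2R/d))$, where $\gamma=d\min\{k,1/(KR^2)\}$.
For every rotation, we build domains which show that neither $\gamma$ nor
$2R/d$ can be improved. For Komornik's radial feedback, the estimate is the
fourth power of his classical bound. Without the zero-order term, and for
$n\ge2$, the estimate holds with an explicit correction, and for linear $g$ the
optimal rate is still $2\gamma$ up to finitely many modes. For feedbacks of order
$p>1$ at the origin, we find the best universal asymptotic constant in front of
$t^{-2/(p-1)}$.
\end{abstract}

\section*{Introduction}

This paper deals with the speed at which a boundary feedback of multiplier type
stabilizes the wave equation in a bounded domain $\Omega\subset\R^n$. Given a
partition $(\partial\Omega_D,\partial\Omega_N)$ of the boundary, we consider
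\[
(S)\quad\left\{
\begin{array}{ll}
u''-\Delta u=0 &\text{in }\Omega\times(0,\infty),\\
u=0 &\text{on }\partial\Omega_D\times(0,\infty),\\
\partial_\nu u=-(m\cdot\nu)\,\bigl(\ell u+g(u')\bigr)
 &\text{on }\partial\Omega_N\times(0,\infty),\\
(u,u')(0)=(u_0,u_1) &\text{in }\Omega .
\end{array}\right.
\]
Here $\nu$ is the outward unit normal, $\ell\ge0$ is a constant, and
$m(x)=(dI+A)(x-x_0)$ with $d>0$ and $A$ skew-symmetric. The energy is
\[
E(t)=\frac12\int_\Omega\bigl(|u'|^2+|\nabla u|^2\bigr)\,dx
+\frac\ell2\int_{\partial\Omega_N}m\cdot\nu\,u^2\,d\sigma .
\]

For the radial multiplier $m=x-x_0$, this feedback goes back to Komornik and
Zuazua \cite{KZ}. Let $R=\max_{\overline\Omega}|m|$. For $n\ge3$, $g(s)=s/R$ and
$\ell=(n-1)/(2R^2)$, Komornik \cite{K1}, \cite[Chapter~8]{K2} obtained, under the
usual geometrical conditions,
\begin{equation}\label{komornik}
E(t)\le E(0)\exp\Bigl(1-\frac t{2R}\Bigr).
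\end{equation}
This is the best estimate of its kind that we know of; see \cite{Gu} for
non-linear variants. Rotated multipliers were introduced by Osses \cite{O}.
Building on the analysis of singularities in \cite{Gr,BLM}, Cornilleau, Loh\'eac
and Osses \cite{CLO} applied them to $(S)$ with $\ell=0$. They proved
$E(t)\le E(0)\exp(1-dt/C)$ when $g$ is comparable to a linear function, and
$E(t)\le Ct^{-2/(p-1)}$ when $g$ is of order $p>1$ at the origin. Their constants
are not specified, and they studied the influence of the rotation on the rate
numerically.

We determine how far these estimates can be improved. The factor $d$ in the
exponent cannot be removed, even on a fixed ball. The exponent in
\eqref{komornik} can be multiplied by $4$, and by no larger number. More
generally, under the assumptions listed below, we obtain the optimal rate for
each rotation and each range of gains. The worst domains are small flat
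ellipsoids.

\section{Notations and main results}

Let $n\ge2$ and normalize $m$ by $d^2+\|A\|^2=1$, so that $\|dI+A\|=1$. Set
$\Gamma=\overline{\partial\Omega_D}\cap\overline{\partial\Omega_N}$. We call the
geometry \emph{admissible} when it satisfies the assumptions of \cite{CLO}:
\begin{itemize}
\item $\Omega$ is bounded, connected and of class $C^2$, and $\partial\Omega_D$
has positive measure;
\item $m\cdot\nu\le0$ on $\partial\Omega_D$ and $m\cdot\nu\ge0$ on
$\partial\Omega_N$;
\item $\Gamma$ is empty, or is a $C^3$ manifold of dimension $n-2$ near which
$\partial\Omega$ is $C^3$, and on which $m\cdot\nu=0$ and $m\cdot\tau\le0$, where
$\tau$ is the outward unit conormal of $\partial\Omega_N$.
\end{itemize}

Let $V=\{u\in H^1(\Omega):u=0\text{ on }\partial\Omega_D\}$, with the scalar
product
\[
[u,\varphi]=\int_\Omega\nabla u\cdot\nabla\varphi\,dx+\ell\langle u,\varphi\rangle .
\]
Here and below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, applied to
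functions, refer to the boundary space
$U=L^2(\partial\Omega_N,m\cdot\nu\,d\sigma)$. The energy space is
$H=V\times L^2(\Omega)$. Its norm is written $|\cdot|$, so that $|z|^2=2E$ for
$z=(u,u')$. Three geometrical constants will appear:
\[
R=\max_{\overline\Omega}|m|,\qquad
\beta=\sup_{u\in V\setminus\{0\}}\frac{\|u\|^2}{\int_\Omega|\nabla u|^2dx},\qquad
\mu=\int_{\partial\Omega_N}m\cdot\nu\,d\sigma .
\]

The function $g$ is always continuous and non-decreasing, with $|g(s)|\le K|s|$.
Then $(S)$ defines a semigroup of contractions on $H$. For data in a dense subset
(a subspace if $g$ is linear) the solution is strong, that is, $z$ is Lipschitz
with values in $H$; see \cite{K2,CLO}. It is therefore enough to prove upper
bounds for strong solutions.

\subsection*{Exponential boundary stabilization}

Assume that
\begin{equation}\label{sector}
k|s|\le|g(s)|\le K|s|\qquad(s\in\R),
\end{equation}
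where $0<k\le K$, and set
\begin{equation}\label{gammaT}
\gamma=d\,\min\Bigl\{k,\frac1{KR^2}\Bigr\},\qquad T=\frac{2R}d .
\end{equation}
When $g(s)=\alpha s$, we take $k=K=\alpha$.

\begin{theorem}\label{upper}
Let the geometry be admissible and let \eqref{sector} hold.
\begin{itemize}
\item[(a)] If $n\ge3$ and $\ell=d(n-1)/(2R^2)$, every solution satisfies
\begin{equation}\label{main}
\forall t\ge0,\qquad E(t)\le E(0)\,e^{-2\gamma(t-T)} .
\end{equation}
\item[(b)] If $\ell=0$ and $0<\eps\le1/2$, then \eqref{main} holds with $d$ and
$R$ replaced in \eqref{gammaT} by
\[
d_\eps=(1-\eps)d,\qquad
R_\eps=\Bigl(R^2+\frac{(n-1)^2d\beta}{4\eps}\Bigr)^{1/2}.
\]
\item[(c)] If $\ell=0$ and $g(s)=\alpha s$, then for every $\gamma'<\gamma$ there
are a constant $C$ and a closed subspace of $H$ of finite codimension such that
$E(t)\le CE(0)e^{-2\gamma't}$ for all $t\ge0$ and all data in this subspace.
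\end{itemize}
\end{theorem}

For $A=0$ and $g(s)=s/R$, part (a) reads $E(t)\le E(0)\exp(4-2t/R)$, to be
compared with \eqref{komornik}. The next result gives the matching lower bounds.

\begin{theorem}\label{lower}
Fix $n\ge2$, the multiplier $m$, and numbers $\ell\ge0$, $R>0$, $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] Let $g(s)=\alpha s$ with $\alpha>0$. There is an admissible ellipsoid,
with $\max|m|=R$ and $\beta<\eta$, such that for every closed subspace
$H_0\subset H$ of finite codimension,
\[
\forall t\ge0,\qquad
\sup_{(u_0,u_1)\in H_0\setminus\{0\}}\frac{E(t)}{E(0)}
\ge(1-\eta)\,e^{-2(\gamma+\eta)t}.
\]
\item[(b)] There are a smooth admissible geometry with $\max|m|=R$ and non-zero
data such that, for every $g$, $E(t)=E(0)$ for $0\le t\le(1-\eta)T$.
\end{itemize}
\end{theorem}

Taking $\alpha=k$ or $\alpha=K$, we get a complete answer in the setting of
Theorem~\ref{upper}(a). Let $\gamma',T'>0$. \emph{The estimate
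$E(t)\le E(0)e^{-2\gamma'(t-T')}$ holds for all admissible geometries with
$\max|m|=R$ and all $g$ satisfying \eqref{sector} if and only if
$\gamma'\le\gamma$ and $T'\ge T$.}

Now let $\ell=0$, as in \cite{CLO}, and write the decay rate as $d/C$.
Theorems~\ref{upper}(b) and \ref{lower}(a) show that the best constant $C$ valid
for all geometries with $\max|m|=R$ and $d\beta\le\delta$ tends to
$\frac12\max\{1/k,KR^2\}$ as $\delta\to0$. For small gains, this value is reached
on a fixed domain as $d\to0$.

\begin{corollary}\label{ball}
Let $A=\sqrt{1-d^2}\,A_0$, where $A_0$ is skew-symmetric of norm $1$. Let $\Omega$
be a ball with centre $x_c$ and radius $a\le|A_0(x_c-x_0)|/4$, and let
$\partial\Omega_N=\{m\cdot\nu>0\}$. Take $\ell=0$ and $g(s)=\alpha s$ with
$0<\alpha<1/(|x_c-x_0|+a)$. Then the geometry is admissible for every $d$, and
\[
\omega(d):=-\lim_{t\to\infty}\frac1t\log\sup\frac{E(t)}{E(0)}
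\ \sim\ 2\alpha d\qquad\text{as }d\to0 .
\]
\end{corollary}

\subsection*{Rational boundary stabilization}

Let $\ell=0$ and $p>1$, and assume as in \cite{CLO} that
\begin{equation}\label{power}
k\min\{|s|,|s|^p\}\le|g(s)|\le K|s|\qquad(s\in\R).
\end{equation}
Fix $\bar E>0$. Let $\mathcal E(t)$ be the supremum of $E(t)$ over the solutions
with $E(0)\le\bar E$, and set
\[
C_p=\frac{\mu}{2d}\,\bigl((p-1)kd\bigr)^{-2/(p-1)} .
\]

\begin{theorem}\label{rational}
\begin{itemize}
\item[(a)] If the geometry is admissible and \eqref{power} holds, then
\[
\limsup_{t\to\infty}t^{2/(p-1)}\mathcal E(t)\le C_p .
\]
\item[(b)] Let $\Omega=\{r_0<|x-x_0|<1\}$, let $\partial\Omega_N$ be the outer
sphere, and let $|g(s)|=k\min\{|s|,|s|^p\}$. Then
\[
\liminf_{t\to\infty}t^{2/(p-1)}\mathcal E(t)\ge(1-r_0)^{\frac{p+1}{p-1}}\,C_p .
\]
\end{itemize}
\end{theorem}

Hence $C_p$ cannot be replaced in (a) by a smaller multiple of itself.

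\begin{remark}
Except in Corollary~\ref{ball}, optimality refers to the whole class of admissible
geometries; a particular domain may be stabilized faster. For $\ell=0$, some
correction to \eqref{main} is necessary (Remark~\ref{slow}). For $n=2$ we do not
know whether a choice of $\ell$ gives \eqref{main} without correction.
\end{remark}

The proofs in \cite{K2,CLO} apply a multiplier to the solution itself. In the
setting of \eqref{komornik} this yields $\int_t^\infty E\le TE(t)$, which cannot
give more than $e^{-t/T}$. We apply the same multiplier to all the solutions
driven from the boundary, and we test the damped solution against them. A
precedent exists in obstacle scattering, where Ralston \cite{R1} used the
scattering matrix to replace Morawetz's decay rate outside star-shaped obstacles
by the sharp one; see \cite{HZ}. The incoming and outgoing variables below are the
usual ones for conservative systems \cite{WT}. The use of a three-piece weight in
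time, together with the monotonicity of the energy, is adapted from Wei's
semigroup bound \cite{W}, which was itself motivated by \cite{HS}.

Section~2 contains the multiplier inequality and its dual form. The upper bounds
are proved in Section~3, and the examples are built in Section~4.

\section{Rellich relations and duality}

\subsection{A Rellich inequality}

We use the following result of \cite[Section~2]{CLO}, which is Rellich's classical
identity when $\Gamma=\emptyset$. In an admissible geometry, let $u\in V$ satisfy
$\Delta u\in L^2(\Omega)$ and
$\partial_\nu u|_{\partial\Omega_N}\in H^{1/2}(\partial\Omega_N)$. Then the
boundary integrand below is integrable, and
\begin{equation}\label{clo}
2\int_\Omega\Delta u\,(m\cdot\nabla u)\,dx\le d(n-2)\int_\Omega|\nabla u|^2dx
+\int_{\partial\Omega}\bigl(2\partial_\nu u\,(m\cdot\nabla u)
-m\cdot\nu\,|\nabla u|^2\bigr)d\sigma .
\end{equation}

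\begin{lemma}\label{rellich}
Let $u\in V$, $F\in L^2(\Omega)$ and $w\in U$ satisfy
$\int_\Omega(\nabla u\cdot\nabla\varphi+F\varphi)\,dx=\langle w,\varphi\rangle$
for all $\varphi\in V$. Then
\[
2\int_\Omega F\,(m\cdot\nabla u)\,dx\le d(n-2)\int_\Omega|\nabla u|^2dx+R^2\|w\|^2 .
\]
\end{lemma}

\begin{proof}
For fixed $F$, the solution $u\in V$ depends continuously on $w\in U$. We may
therefore assume that $w$ is the restriction of a smooth function. Then
$\Delta u=F$, and $\partial_\nu u=(m\cdot\nu)w$ on $\partial\Omega_N$, so
\eqref{clo} applies. On $\partial\Omega_D$ the integrand equals
$m\cdot\nu\,(\partial_\nu u)^2\le0$. On $\partial\Omega_N$ it equals
$m\cdot\nu\,(2w\,m\cdot\nabla u-|\nabla u|^2)$, which is at most
$m\cdot\nu\,R^2w^2$.
\end{proof}

\subsection{Incoming and outgoing waves}

In the rest of this section no feedback law is imposed. Cases (a), (b), (c) refer
to the assumptions on $n$, $\ell$ and $\eps$ in Theorem~\ref{upper}. We set
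$(d_*,R_*)=(d,R)$ in cases (a) and (c), $(d_*,R_*)=(d_\eps,R_\eps)$ in case (b),
and $T_*=2R_*/d_*$.

Fix $t>0$. A \emph{trajectory} is a Lipschitz map $z=(u,u'):[0,t]\to H$, together
with some $v\in L^2(0,t;U)$, such that for almost every time
\begin{equation}\label{traj}
\forall\varphi\in V,\qquad
\int_\Omega u''\varphi\,dx+[u,\varphi]=\langle v,\varphi\rangle .
\end{equation}
Trajectories form a vector space. Strong solutions of $(S)$ are trajectories with
$v=-g(u')$. The incoming wave $f^+$ and the outgoing wave $f^-$ of a trajectory
are
\[
f^\pm=\frac{u'\pm R_*v}{\sqrt{2R_*}}\in L^2(0,t;U).
\]
For two trajectories, \eqref{traj} gives
\begin{equation}\label{balance}
(z,\tilde z)_H'=\langle v,\tilde u'\rangle+\langle\tilde v,u'\rangle
=\langle f^+,\tilde f^+\rangle-\langle f^-,\tilde f^-\rangle .
\end{equation}
Let $Y=H\times L^2(0,t;U)$, whose norm we also write $|\cdot|$. For
$\chi\in C^1([0,t])$ we define two elements of $Y$,
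\[
\In_\chi z=(\chi(0)z(0),\chi f^+),\qquad \Out_\chi z=(\chi(t)z(t),\chi f^-),
\]
and we omit the index when $\chi=1$. Integrating \eqref{balance} against $\chi$,
and then against $\chi^2$ with $\tilde z=z$, we find
\begin{align}
(\Out_\chi z,\Out\tilde z)_Y-(\In_\chi z,\In\tilde z)_Y
&=\int_0^t\chi'\,(z,\tilde z)_H\,ds,\label{pairing}\\
|\Out_\chi z|^2-|\In_\chi z|^2&=2\int_0^t\chi\chi'\,|z|^2\,ds.\label{weighted}
\end{align}
In particular $|\Out z|=|\In z|$. By \eqref{balance}, this number bounds $|z(s)|$
for all $s\in[0,t]$.

\begin{lemma}\label{dense}
The vectors $\Out z$, where $z$ is a trajectory, are dense in $Y$.
\end{lemma}

\begin{proof}
Time reversal exchanges $f^+$ and $-f^-$, so it suffices to consider $\In z$. Let
$\mathcal B$ be the generator of the linear semigroup defined by $(S)$ with
$g(s)=s/R_*$. Take $z_0\in D(\mathcal B)$ and $h\in C_c^\infty((0,t);U)$. Define
$\Psi(s)\in V$ by $[\Psi(s),\varphi]=\sqrt{2/R_*}\,\langle h(s),\varphi\rangle$
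for all $\varphi\in V$. The problem $W'=\mathcal BW-(\Psi',0)$, $W(0)=z_0$, has a
classical solution. Then $z=W+(\Psi,0)$ is a trajectory with
$v=-u'/R_*+\sqrt{2/R_*}\,h$, that is, $\In z=(z_0,h)$.
\end{proof}

The next computation is that of \cite{K2,CLO}, carried out for an arbitrary $v$.

\begin{proposition}\label{multiplier}
In cases (a) and (b), every trajectory satisfies
\begin{equation}\label{sojourn}
d_*\int_0^t|z|^2ds\le R_*\bigl(|z(0)|^2+|z(t)|^2\bigr)
+\int_0^t\bigl(\|u'\|^2+R_*^2\|v\|^2\bigr)ds=2R_*|\Out z|^2 .
\end{equation}
In case (c), there is a constant $C_t$ such that every trajectory satisfies
\begin{equation}\label{sojournc}
\int_0^t|z|^2ds\le T\,|\Out z|^2+C_t\,|\Out z|\max_{0\le s\le t}\|u(s)\| .
\end{equation}
\end{proposition}

\begin{proof}
The middle member of \eqref{sojourn} is $R_*(|\In z|^2+|\Out z|^2)$, which proves
the equality in all three cases. Set
\[
c=\frac{d(n-1)}2,\qquad Mu=m\cdot\nabla u+cu,\qquad X=2\int_\Omega u'Mu\,dx .
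\]
Since $\operatorname{div}m=nd\ge c$, Green's formula gives
\begin{equation}\label{Mu}
\int_\Omega(Mu)^2dx=\int_\Omega(m\cdot\nabla u)^2dx+c\|u\|^2
+c(c-nd)\int_\Omega u^2dx\le R^2\int_\Omega|\nabla u|^2dx+c\|u\|^2 .
\end{equation}
It also gives $2\int_\Omega u'Mu'\,dx=\|u'\|^2-d\int_\Omega|u'|^2dx$. We apply
Lemma~\ref{rellich} with $F=u''$ and $w=v-\ell u$, and \eqref{traj} with
$\varphi=u$. Almost everywhere, this yields
\begin{equation}\label{Xprime}
X'\le-d\int_\Omega\bigl(|u'|^2+|\nabla u|^2\bigr)dx
+\|u'\|^2+R^2\|w\|^2+2c\langle w,u\rangle .
\end{equation}

In case (a), we have $c=\ell R^2$, and $c\ge d$ because $n\ge3$. Hence the last
two terms of \eqref{Xprime} add up to
$R^2\|v\|^2-c\ell\|u\|^2\le R^2\|v\|^2-d\ell\|u\|^2$. The right-hand side of
\eqref{Mu} is $R^2[u,u]$.

In case (b), we have $w=v$ and $R_\eps^2=R^2+c^2\beta/(\eps d)$, and
\[
2c\langle v,u\rangle\le\eps d\int_\Omega|\nabla u|^2dx
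+\frac{c^2\beta}{\eps d}\|v\|^2 .
\]
Since $c\ge\eps d$, the right-hand side of \eqref{Mu} is at most $R_\eps^2[u,u]$.

In both cases we obtain $|X|\le R_*|z|^2$ and
$X'\le-d_*|z|^2+\|u'\|^2+R_*^2\|v\|^2$. An integration gives \eqref{sojourn}.

In case (c), \eqref{Mu} gives $|X|\le R|z|^2+2\sqrt c\,|z|\,\|u\|$. We integrate
\eqref{Xprime} with $w=v$. The bounds $|z(s)|\le|\Out z|$ and
$\int_0^t\|v\|^2ds\le2|\Out z|^2/R$ then lead to \eqref{sojournc}.
\end{proof}

\subsection{The dual inequality}

\begin{proposition}\label{duality}
In cases (a) and (b), the inequality
\begin{equation}\label{dual}
|\Out_\chi z|-|\In_\chi z|\le\Bigl(T'\int_0^t(\chi')^2|z|^2ds\Bigr)^{1/2}
\end{equation}
holds with $T'=T_*$ for every trajectory $z$ and every $\chi\in C^1([0,t])$.
In case (c), for every $T'>T$ there is a closed subspace $Y_0\subset Y$ of finite
codimension such that \eqref{dual} holds whenever $\Out_\chi z\in Y_0$.
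\end{proposition}

\begin{proof}
Let $y=\Out_\chi z$, which we may suppose non-zero. By Lemma~\ref{dense} there are
trajectories $z_j$ with $\Out z_j\to y$, and then $|\In z_j|\to|y|$. Taking
$\tilde z=z_j$ in \eqref{pairing} and using the Cauchy--Schwarz inequality, we get
\[
|y|^2-|\In_\chi z|\,|y|\le\Bigl(\int_0^t(\chi')^2|z|^2ds\Bigr)^{1/2}
\Bigl(\limsup_{j\to\infty}\int_0^t|z_j|^2ds\Bigr)^{1/2}.
\]
It remains to bound the upper limit by $T'|y|^2$. In cases (a) and (b) this is
\eqref{sojourn}.

In case (c), consider the linear map $\mathcal C:\Out z\mapsto u|_{\partial\Omega_N}$,
with values in $C([0,t];U)$. It is well defined, since $\Out z=0$ implies $z=0$.
When $|\Out z|\le1$, the values $u(s)$ are bounded in $V$, and $u'$ is bounded in
$L^2(0,t;U)$. The trace map $V\to U$ is compact, so by Ascoli's theorem
$\mathcal C$ extends to a compact operator on $Y$. Its norm is therefore at most
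$(T'-T)/C_t$ on some closed subspace $Y_0$ of finite codimension. If $y\in Y_0$,
the required bound follows from \eqref{sojournc} applied to $z_j$.
\end{proof}

\section{Proof of the linear and non-linear decay estimates}

We first turn \eqref{dual} into a pointwise estimate. Given $0<\theta<1$ and
$0<T'\le t$, set
\[
\lambda=\frac{2\theta}{T'},\qquad \rho=\frac{1-\theta}{1+\theta},\qquad
\Lambda=e^{\lambda(t-T')},
\]
and define the positive increasing $C^1$ function
\begin{equation}\label{chi}
\chi(s)=\begin{cases}
1+\lambda(s-T'/2),&0\le s\le T'/2,\\
e^{\lambda(s-T'/2)},&T'/2\le s\le t-T'/2,\\
\Lambda\,\bigl(1+\lambda(s-t+T'/2)\bigr),&t-T'/2\le s\le t.
\end{cases}
\end{equation}

\begin{lemma}\label{scalar}
If a trajectory satisfies $\|f^+\|\le\rho\|f^-\|$ almost everywhere, and satisfies
\eqref{dual} for the weight \eqref{chi}, then $|z(t)|\le e^{-\lambda(t-T')}|z(0)|$.
\end{lemma}

\begin{proof}
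Write $P=|\Out_\chi z|$, $Q=|\In_\chi z|$ and $Z=\Lambda^2|z(t)|^2-|z(0)|^2$. We
must show that $Z\le0$. By \eqref{weighted} we have $P\ge Q$, so we may square
\eqref{dual}. Subtracting $\theta$ times \eqref{weighted}, we obtain
\begin{equation}\label{key}
(P-Q)^2-\theta(P^2-Q^2)\le\int_0^tT'\chi'(\chi'-\lambda\chi)\,|z|^2ds .
\end{equation}
On the first interval in \eqref{chi}, the factor $T'\chi'(\chi'-\lambda\chi)$
equals $T'\lambda^3(T'/2-s)\ge0$, and its integral is $\theta^3$. It vanishes on
the second interval. On the third it is non-positive, with integral
$-\Lambda^2\theta^3$. By \eqref{balance}, $|z|$ is non-increasing. Thus the
right-hand side of \eqref{key} is at most $-\theta^3Z$.

On the left-hand side we use $2PQ\le\rho P^2+Q^2/\rho$, together with
$1-\theta-\rho=\theta\rho$ and $1+\theta-1/\rho=-\theta/\rho$. This side is
therefore at least
\[
\theta\Bigl(\rho P^2-\frac{Q^2}\rho\Bigr)
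\ge\theta\Bigl(\rho\,\chi(t)^2|z(t)|^2-\frac{\chi(0)^2}\rho|z(0)|^2\Bigr)
=\theta(1-\theta^2)Z .
\]
Here we used $\|f^+\|\le\rho\|f^-\|$, and then $\chi(0)=1-\theta$ and
$\chi(t)=\Lambda(1+\theta)$. Hence $\theta(1-\theta^2)Z\le-\theta^3Z$, that is,
$Z\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\theta_0=\min\{kR_*,1/(KR_*)\}$. Since $k\le K$, we have $\theta_0\le1$. Take
$0<\theta<\theta_0$. For $s\ne0$, the ratio $R_*g(s)/s$ lies in
$[\theta,1/\theta]$, so that
\[
|s-R_*g(s)|\le\rho\,|s+R_*g(s)| .
\]
Every strong solution therefore satisfies $\|f^+\|\le\rho\|f^-\|$.

\emph{Cases (a) and (b).} For $t\le T_*$ the estimate holds because $E$ is
non-increasing. For $t\ge T_*$, Proposition~\ref{duality} and Lemma~\ref{scalar}
give
\[
E(t)\le E(0)\exp\bigl(-4\theta(t-T_*)/T_*\bigr).
\]
We let $\theta\to\theta_0$, and note that
$2\theta_0/T_*=d_*\min\{k,1/(KR_*^2)\}$.

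\emph{Case (c).} Let $\mathcal S(t)$ be the linear semigroup. Choose
$\theta<\theta_0$ and $T'>T$ such that $\lambda=2\theta/T'>\gamma'$. Then choose
$t\ge T'$ such that $\lambda(t-T')>\gamma't$. By \eqref{balance},
$(1-\rho^2)\int_0^t\|f^-\|^2ds\le|z(0)|^2$. Hence $z(0)\mapsto\Out_\chi z$ extends
to a bounded linear map from $H$ to $Y$.

The inverse image $H_1$ of $Y_0$ under this map is closed and has finite
codimension. It follows that the data of strong solutions which lie in $H_1$ are
dense in $H_1$. By Lemma~\ref{scalar}, $e^{\gamma't}\mathcal S(t)$ has norm less
than $1$ on $H_1$. It is thus at distance less than $1$ from an operator of finite
rank, which means that the semigroup $(e^{\gamma's}\mathcal S(s))_{s\ge0}$ is
quasi-compact. Such a semigroup is exponentially stable on the kernel of a
spectral projection of finite rank \cite[Section~V.3]{EN}. This proves (c).
\end{proof}

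\begin{proof}[Proof of Theorem \ref{rational}(a)]
Fix $0<\eps<1/3$ and set $C=4R_\eps+KR_\eps^2$, $L=C/(2\eps d)$ and $q=(p-1)/2$.
For a strong solution, let $E_j=E(jL)$ and
\[
D_j=E_j-E_{j+1}=\int_{jL}^{(j+1)L}\langle g(u'),u'\rangle\,ds .
\]
We apply \eqref{sojourn}, in case (b), on $[jL,(j+1)L]$. Since
$g(s)^2\le Ksg(s)$, we get
\[
2d_\eps LE_{j+1}\le CE_j+\int_{jL}^{(j+1)L}\|u'\|^2ds .
\]
We split the last integral according to whether $|u'|>1$ or $|u'|\le1$. We use
\eqref{power} on both parts, and H\"older's inequality on the second one. This
gives
\[
2(1-2\eps)dL\,E_j\le\Bigl(2dL+\frac1k\Bigr)D_j
+\mu L\Bigl(\frac{D_j}{k\mu L}\Bigr)^{1/(1+q)} .
\]
Either the first term on the right is at least $2\eps dLE_j$, or the second is at
least $2(1-3\eps)dLE_j$. Hence
\[
D_j\ge\min\{c_0E_j,\ \kappa LE_j^{1+q}\},\qquad
\kappa=k\mu\Bigl(\frac{2(1-3\eps)d}\mu\Bigr)^{1+q},
\]
where $c_0>0$ does not depend on the solution.

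As long as the minimum is given by the first term, $E_j$ decreases geometrically.
So the second term takes over for $j\ge j_0$, with the same $j_0$ for all
solutions such that $E(0)\le\bar E$. For $j\ge j_0$ and $E_{j+1}>0$, convexity
gives
\[
E_{j+1}^{-q}-E_j^{-q}\ge qD_jE_j^{-1-q}\ge q\kappa L .
\]
Therefore $\limsup t^{1/q}\mathcal E(t)\le(q\kappa)^{-1/q}$, and this bound tends
to $C_p$ as $\eps\to0$.
\end{proof}

\section{Examples}

\subsection{Ellipsoids}

We need the following standard consequence of the Gaussian beam construction.

\begin{lemma}\label{beams}
Let the geometry be smooth and admissible, and let $g(s)=\alpha s$ with
$\alpha>0$. Consider a unit-speed billiard path on $[0,t]$ whose endpoints lie in
$\Omega$. Assume that it has finitely many reflections, all transversal and at
points where $m\cdot\nu\ne0$. At a reflection on $\partial\Omega_N$, let
$\vartheta$ be the angle between the path and the normal, and set
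\[
\varrho=\frac{\cos\vartheta-\alpha\,m\cdot\nu}{\cos\vartheta+\alpha\,m\cdot\nu}.
\]
Then $\sup E(t)/E(0)\ge\prod\varrho^2$, where the product is over these
reflections and the supremum is over the non-zero data of any given closed
subspace of $H$ of finite codimension.
\end{lemma}

\begin{proof}
We recall what the construction in \cite{R2} provides. To the $j$-th segment, of
direction $\omega_j$, it attaches a beam
$h^{1-n/4}(a^j_0+\dots+h^Na^j_N)e^{i\phi^j/h}$, supported near the slightly
prolonged space-time segment. On this segment $\partial_t\phi^j=-1$ and
$\nabla\phi^j=\omega_j$. The function $\operatorname{Im}\phi^j$ is comparable to
the square of the distance to the segment. As $h\to0$, the energy of the beam in
$\R^n$ has a limit which does not depend on time. At a transversal reflection
point, $\phi^{j+1}$ and $\phi^j$ have the same Taylor expansion along
$\R\times\partial\Omega$, and the expansions of the amplitudes $a_l^{j+1}$ along
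$\R\times\partial\Omega$ can be prescribed freely. With enough terms, the wave
equation holds up to any given power of $h$ in any given $C^r$ norm.

On $\partial\Omega_D$ we prescribe $a_l^{j+1}=-a_l^j$. On $\partial\Omega_N$ we
expand the boundary condition in powers of $h$. At each order, the new unknown
$a_l^{j+1}$ is multiplied by
$\partial_\nu\phi^{j+1}+\alpha(m\cdot\nu)\partial_t\phi^{j+1}$. At the reflection
point this factor is $-(\cos\vartheta+\alpha\,m\cdot\nu)\ne0$. So all the equations
can be solved, and the first one gives $a_0^{j+1}=\varrho\,a_0^j$ at that point.
The limiting energy of each of the two beams equals its flux through the boundary.
Their phases agree there and their angles are equal, so the energy is multiplied
by $\varrho^2$ on $\partial\Omega_N$ and by $1$ on $\partial\Omega_D$.

The sum of the beams satisfies $(S)$ up to errors which tend to $0$ in $C^3$, and
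it vanishes near $\Gamma$. We remove the Dirichlet error by subtracting a smooth
extension of it. The Neumann error is supported where $m\cdot\nu>0$, so it is
absorbed by the dissipation in the energy inequality. The exact solution with the
same data thus differs from the approximate one by $o(1)$ in energy. These data
tend weakly to $0$, so their distance to the complexification of the given
subspace tends to $0$. We conclude by taking real or imaginary parts.
\end{proof}

Fix an orthonormal basis $(e_1,\dots,e_n)$ and $r>0$. Let $x_c$ be the point where
$m(x_c)=re_n$. In coordinates centred at $x_c$ we have $m(x)=re_n+(dI+A)x$. For
$0<b\le a\le r/4$, set
\[
J=\operatorname{diag}(a^{-2},\dots,a^{-2},b^{-2}),\qquad
\Omega=\{Jx\cdot x<1\},\qquad\partial\Omega_N=\{m\cdot\nu>0\}.
\]

\begin{lemma}\label{ellipsoid}
This geometry is admissible, $r\le\max|m|\le r+a$, and $\beta\le2e^{2n}rb$.
\end{lemma}

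\begin{proof}
On $\overline\Omega$ we have $m_n\ge3r/4$, $|m|\le r+a\le5r/4$ and $|Jx|\le1/b$.
The function $\zeta=m\cdot Jx$ has the sign of $m\cdot\nu$ on $\partial\Omega$,
and
\[
m\cdot\nabla\zeta=Jm\cdot m+Jx\cdot(dI+A)m\ge\frac{9r^2}{16b^2}-\frac{5r}{4b}>0 .
\]
At a boundary point where $\zeta=0$, the field $m$ is tangent to $\partial\Omega$.
Hence $0$ is a regular value of $\zeta|_{\partial\Omega}$, and $m$ points into
$\partial\Omega_N$ along $\Gamma$, that is, $m\cdot\tau<0$. Moreover
$m\cdot\nu<0$ near $-be_n$. The geometry is thus admissible.

Let $u\in V$. We integrate the divergence of $e^{-nx_n/b}u^2m$ and use
$nm_n/b-nd\ge r/b$:
\[
e^{-n}\|u\|^2\le\int_\Omega e^{-nx_n/b}\Bigl(2u\,m\cdot\nabla u-\frac rbu^2\Bigr)dx
\le e^n\,\frac br\int_\Omega|m|^2|\nabla u|^2dx .
\]
Since $|m|^2\le2r^2$, the bound on $\beta$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
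Fix $\kappa>d/R$, take $b=\kappa a^2$ and let $a\to0$. By continuity we can choose
$r\in[R-a,R]$ so that $\max|m|=R$. By Lemma~\ref{ellipsoid}, $\beta\to0$. We
exhibit two periodic orbits, one for each term of the minimum which defines
$\gamma$.

\emph{A diameter.} At the points $\pm ae_1$ we have $\nu=\pm e_1$ and
$m\cdot\nu=da$. The orbit which joins them meets $\partial\Omega_N$ normally, at
intervals of time $2a$. Each reflection has
\begin{equation}\label{diameter}
|\varrho|=e^{-2a\gamma_1},\qquad\gamma_1=\frac{\artanh(\alpha da)}a ,
\end{equation}
and $\gamma_1\to\alpha d$.

\emph{A nearly glancing orbit.} Let $q=b^2/(a^2-b^2)$, and consider the boundary
points
\[
P_0=be_n,\qquad P_\pm=\pm a\sqrt{1-q^2}\,e_1-bq\,e_n .
\]
Since $a^2q=b^2(1+q)$, we have $P_\pm-P_0=a^2JP_\pm$. The chords $P_0P_\pm$ are
therefore normal to $\partial\Omega$ at $P_\pm$. They are symmetric about the
normal at $P_0$, so the broken line $P_-P_0P_+$, run back and forth, is a periodic
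orbit. Each chord has length $L=a\sqrt{1+q}\sim a$. At $P_0$ we have
\[
\cos\vartheta=\frac{b(1+q)}L=\sqrt q\sim\kappa a,\qquad m\cdot\nu=r+db\to R .
\]
The points $P_\pm$ belong to $\partial\Omega_D$ for small $a$. Indeed, as $A$ is
skew-symmetric,
\[
m(P_\pm)\cdot(P_\pm-P_0)=m(P_0)\cdot(P_\pm-P_0)+dL^2
=-rb(1+q)+O(bL)+dL^2=a^2\bigl(d-R\kappa+o(1)\bigr)<0 .
\]
So the orbit meets $\partial\Omega_N$ only at $P_0$, at intervals of time $2L$,
with
\[
|\varrho|=e^{-2L\gamma_2},\qquad
\gamma_2=\frac1L\artanh\frac{\sqrt q}{\alpha(r+db)}\ \longrightarrow\
\frac\kappa{\alpha R}.
\]

On either orbit, choose the starting point so that neither $0$ nor $t$ is a
reflection time. Lemma~\ref{beams} gives
$\sup E(t)/E(0)\ge\varrho^2e^{-2\gamma_it}$ for $i=1,2$, and in both cases
$\varrho^2\to1$. Finally, $\min\{\alpha d,\kappa/(\alpha R)\}$ tends to $\gamma$ as
$\kappa\to d/R$. It suffices to take $\kappa$ close to $d/R$, and then $a$ small.
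\end{proof}

\begin{proof}[Proof of Corollary \ref{ball}]
Here $r=|m(x_c)|$ satisfies $|A_0(x_c-x_0)|\le r\le|x_c-x_0|$. So
Lemma~\ref{ellipsoid} applies with $b=a$, and $\beta$ is bounded independently of
$d$. Also $R\le|x_c-x_0|+a$. For fixed $\eps$ and small $d$ we thus have
$\alpha R_\eps<1$, and Theorem~\ref{upper}(b) gives
$\omega(d)\ge2(1-\eps)\alpha d$. Conversely, Lemma~\ref{beams} and
\eqref{diameter} give $\omega(d)\le2\artanh(\alpha da)/a$.
\end{proof}

\subsection{Spiral horns}

The integral curves of $m$ are spirals issued from $x_0$, and they reach the level
$|m|=R$ after a length $R/d$. We use a thin tube around one of them.

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Let $B=dI+A$ and $\Sigma=\{w\in\R^n:|Bw|=1\}$. We have $|Be^{sB}w|=e^{ds}$ for
$w\in\Sigma$. Hence $(s,w)\mapsto x_0+e^{sB}w$ is a diffeomorphism from
$\R\times\Sigma$ onto $\R^n\setminus\{x_0\}$, which carries $\partial_s$ to $m$.
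We use the coordinate $\xi=|m|/d=e^{ds}/d$, and a local chart $y\in\R^{n-1}$ of
$\Sigma$. Then $m=|m|\,\partial_\xi$, so $\xi$ is the arclength along each
integral curve.

For small $\eps>0$, let $\xi_1=\eps$, $\xi_2=R/d-\eps$ and $\xi_3=R/d$. Choose a
smooth function $F$ with $F(\xi_1)=F(\xi_3)=0$, $F'>0$ on $[\xi_1,\xi_2)$ and
$F'<0$ on $(\xi_2,\xi_3]$. For small $\delta>0$, the set
\[
\Omega=\{\xi_1<\xi<\xi_3,\ |y|^2<\delta^2F(\xi)\}
\]
is a smooth domain with $\max|m|=R$, and $m\cdot\nu$ has the sign of $-F'(\xi)$.
We take $\partial\Omega_N=\partial\Omega\cap\{\xi>\xi_2\}$. Then $\Gamma$ is a
smooth sphere along which $m$ points into $\partial\Omega_N$. The geometry is
admissible.

Near the compact arc $\{y=0,\ \xi_1\le\xi\le\xi_3\}$, let $\psi(x)$ be the value of
$\xi$ at the orthogonal projection of $x$ on a slight prolongation of this arc.
This function is smooth, and $|\nabla\psi|=1$ on the arc. For small $\delta$ we
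thus have $|\nabla\psi|\le1+\eps$ and $|\psi-\xi|\le\eps$ on $\overline\Omega$.

Let $\tilde u$ solve the wave equation on $\Omega\times\R$, with the Dirichlet
condition on the whole boundary, and with non-zero data in
$C_c^\infty(\Omega\cap\{\xi<2\eps\})$. By finite speed of propagation,
$\tilde u(s)$ is supported in $\{\psi\le3\eps+(1+\eps)|s|\}$. On the other hand,
$\psi\ge R/d-2\eps$ on $\overline{\partial\Omega_N}$. So $\tilde u(s)$ vanishes
near $\overline{\partial\Omega_N}$ for
\[
|s|\le s_0:=\frac{R/d-6\eps}{1+\eps}.
\]
Hence $u(t)=\tilde u(t-s_0)$ solves $(S)$ on $[0,2s_0]$ for every $g$, and its
energy is constant. Finally, $2s_0\to T$ as $\eps\to0$.
\end{proof}

\subsection{Spherical shells}

Vancostenoble and Martinez \cite{VM} proved that the exponent $2/(p-1)$ is optimal
in dimension one, and in a radial case in dimension three, by iterating
d'Alembert's formula. We apply their recursion to rapidly oscillating square
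waves. This works in every dimension and gives the constant $C_p$.

\begin{proof}[Proof of Theorem \ref{rational}(b)]
On the inner sphere $m\cdot\nu=-dr_0$, and on the outer sphere $m\cdot\nu=d$. So
the geometry is admissible, and the outer sphere has area $\mu/d$. Let $L=1-r_0$.
Define an odd $1$-Lipschitz function $G$ by
\[
G\bigl(s+d\,g(s)\bigr)=s-d\,g(s),
\]
and let $G^j$ be its $j$-th iterate. We have $G(s)=s-2dks^p(1+o(1))$ as
$s\downarrow0$. For small $a>0$, it follows that $G^j(a)$ decreases to $0$ and that
$G^{j+1}(a)^{1-p}-G^j(a)^{1-p}\to2dk(p-1)$. Hence
\begin{equation}\label{iterates}
G^j(a)\sim\bigl(2dk(p-1)j\bigr)^{-1/(p-1)} .
\end{equation}
We fix such an $a$, with $\mu La^2/(2d)\le\bar E$.

Let $\psi$ be smooth, odd and $2L$-periodic, zero near $0$ and $L$, with
$|\psi|\le a$. For an integer $N\ge1$, set
\[
\phi(s)=(-1)^jG^j(\psi(Ns))\quad\text{for }|s-2jL|\le L,\ j\ge0,\qquad
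\Phi(s)=\frac12\int_{-L}^s\phi .
\]
Then $\phi$ is Lipschitz and $\phi(s+2L)=-G(\phi(s))$. Each interval above consists
of $N$ periods on which $\phi$ has mean zero, so $\Phi=O(1/N)$ uniformly. With
$r=|x-x_0|$, we define
\[
w(r,t)=\Phi(t+r-r_0)-\Phi(t-r+r_0),\qquad u_N=r^{-(n-1)/2}\,w .
\]
We have $w_{tt}=w_{rr}$ and $w(r_0,t)=0$. The recursion for $\phi$ is equivalent to
$w_r=-d\,g(w_t)$ at $r=1$. Therefore
\[
u_N''-\Delta u_N=\frac{(n-1)(n-3)}{4r^2}\,u_N=O(1/N),\qquad
\bigl(\partial_\nu u_N+d\,g(u_N')\bigr)\big|_{r=1}=-\frac{n-1}2\,w=O(1/N).
\]
Moreover $u_N(0)=0$ and $u_N'(0)\in C_c^\infty(\Omega)$, and the initial energy is
at most $\bar E$.

Let $u$ be the strong solution of $(S)$ with the same data, and fix $t=2jL$. Both
$u'$ and $u_N'$ are bounded in $L^\infty(0,t;L^2(\Omega))$ and in $L^2(0,t;U)$,
uniformly in $N$. Indeed $|w_t|\le a$, and \eqref{power} gives
$\int_0^t\|u'\|^2ds\le\mu t+\bar E/k$. As $g$ is monotone, the energy identity shows
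that $u-u_N$ has energy $O(1/N)$ at time $t$. The energy of $u_N$ at this time is
\[
\frac\mu{2d}\int_{r_0}^1(w_t^2+w_r^2)\,dr+O(1/N)
=\frac\mu{4d}\int_{-L}^LG^j(\psi(s))^2ds+O(1/N).
\]
We let $N\to\infty$, and then $|\psi|\to a$ almost everywhere. This gives
\[
\mathcal E(2jL)\ge\frac{\mu L}{2d}\,G^j(a)^2 .
\]
Since $\mathcal E$ is non-increasing, the result follows from \eqref{iterates}.
\end{proof}

\begin{remark}\label{slow}
The same shells, for which $R=1$, show that no positive rate depending only on $n$,
$d$, $R$ and $\alpha$ holds for all data when $\ell=0$ and $g(s)=\alpha s$. Fix
$0<\lambda<\alpha nd$, and consider on $V$ the quadratic form
\[
\int_\Omega\bigl(|\nabla\varphi|^2+\lambda^2\varphi^2\bigr)dx
-\alpha\lambda\|\varphi\|^2 .
\]
A point has zero capacity, so for small $r_0$ we can take $\varphi\in V$ close to
$1$ in $H^1$, and the form is then negative at $\varphi$. With $\lambda$ replaced
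by $0$, it is positive definite. Its lowest eigenvalue therefore vanishes for some
value $\lambda'\in(0,\lambda)$ of the parameter. The corresponding eigenfunction
$\varphi$ gives a solution $e^{-\lambda't}\varphi(x)$ of $(S)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLM} R. Bey, J.-P. Loh\'eac, M. Moussaoui, \emph{Singularities of the
solution of a mixed problem for a general second order elliptic equation and
boundary stabilization of the wave equation}, J. Math. Pures Appl. 78 (1999),
1043--1067.

\bibitem{CLO} P. Cornilleau, J.-P. Loh\'eac, A. Osses, \emph{Nonlinear Neumann
boundary stabilization of the wave equation using rotated multipliers},
arXiv:0710.1959.

\bibitem{EN} K.-J. Engel, R. Nagel, \emph{One-Parameter Semigroups for Linear
Evolution Equations}, Springer, 2000.

\bibitem{Gr} P. Grisvard, \emph{Contr\^olabilit\'e exacte des solutions de
l'\'equation des ondes en pr\'esence de singularit\'es}, J. Math. Pures Appl. 68
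(1989), 215--259.

\bibitem{Gu} A. Guesmia, \emph{On the nonlinear stabilization of the wave
equation}, Ann. Polon. Math. 68 (1998), 191--198.

\bibitem{HS} B. Helffer, J. Sj\"ostrand, \emph{From resolvent bounds to semigroup
bounds}, arXiv:1001.4171.

\bibitem{HZ} P. Hintz, M. Zworski, \emph{Wave decay for star-shaped obstacles in
$\R^3$: papers of Morawetz and Ralston revisited}, arXiv:1703.01389.

\bibitem{K1} V. Komornik, \emph{Rapid boundary stabilization of the wave equation},
SIAM J. Control Optim. 29 (1991), 197--208.

\bibitem{K2} V. Komornik, \emph{Exact Controllability and Stabilization. The
Multiplier Method}, Masson--Wiley, 1994.

\bibitem{KZ} V. Komornik, E. Zuazua, \emph{A direct method for the boundary
stabilization of the wave equation}, J. Math. Pures Appl. 69 (1990), 33--54.

\bibitem{O} A. Osses, \emph{A rotated multiplier applied to the controllability of
waves, elasticity, and tangential Stokes control}, SIAM J. Control Optim. 40
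(2001), 777--800.

\bibitem{R1} J. Ralston, \emph{Addendum to ``The first variation of the scattering
matrix''}, J. Differential Equations 28 (1978), 155--162.

\bibitem{R2} J. Ralston, \emph{Gaussian beams and the propagation of
singularities}, in Studies in Partial Differential Equations, MAA Stud. Math. 23
(1982), 206--248.

\bibitem{VM} J. Vancostenoble, P. Martinez, \emph{Optimality of energy estimates
for the wave equation with nonlinear boundary velocity feedbacks}, SIAM J. Control
Optim. 39 (2000), 776--797.

\bibitem{W} D. Wei, \emph{Diffusion and mixing in fluid flow via the resolvent
estimate}, arXiv:1811.11904.

\bibitem{WT} G. Weiss, M. Tucsnak, \emph{How to get a conservative well-posed
linear system out of thin air. Part I}, ESAIM Control Optim. Calc. Var. 9 (2003),
247--274.

\end{thebibliography}

\end{document}
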